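# Online Adaptation with Hidden Negative Classes: Trading ERM Calls for Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive–unlabeled (PU) learning, the negative class is usually a union of several unlabeled classes. Recent work shows that missing negative labels do not slow online adaptation, provided that the negative distribution stays fixed. We ask: *does this remain true when the proportions of $K$ hidden negative classes also drift?* The learner competes at every round with the best member of a class of VC dimension $D$, which it accesses only through a weighted empirical risk minimization (ERM) oracle. We assume that some unknown member accepts a fixed fraction of the positives and no negatives. For $K\ge2$, we determine the minimax dynamic regret up to logarithmic factors. With horizon $T$, total variation $V_T$, and a budget of order $5^sT^2$ calls, where $1\le s\le D$, its temporal term is
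$$\min\{D,\,KD/s\}^{1/3}\,T^{2/3}V_T^{1/3}.$$
The other terms are of order at most $\sqrt{KDT}+T\sqrt{D/n_+}$ for $n_+$ labeled positives. With unlimited calls, the temporal term is the same as if every class distribution were known. With polynomially many calls, two hidden classes already force the factor $D^{1/3}$ of unrestricted drift, up to logarithms, even if binary labels are revealed online. Polynomially many calls remove this factor if every class has labeled source data, or if the oracle accepts losses on pairs of examples.

## 1 Introduction

The population seen by a deployed classifier changes over time. Under *label shift*, each class keeps its distribution and only the class proportions move. Online methods follow these proportions from unlabeled observations and attain dynamic regret of order $T^{2/3}V_T^{1/3}$ (Bai et al., 2022; Baby et al., 2023). This temporal term does not involve the complexity of the model. Under unrestricted drift, by contrast, even supervised learning pays a factor $D^{1/3}$ for VC dimension $D$ (Barve & Long, 1997; Long, 1999). Label shift is easier because labeled source data reveal in advance the few directions in which the distribution can move.

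Anonymous (2027) asked what happens when the source data are only positive and unlabeled. They found that the error splits into an unchanged temporal term and a separate finite-source term. Their model has one fixed negative distribution, so there is one direction of drift, and the PU data reveal it.

However, "negative" usually means "everything else". The experiments of that paper, for example, contrast one digit with the other nine. If all ten digit frequencies change, then the negative distribution changes too, in directions that the PU data do not show. This suggests the question we study: *when several classes are unlabeled, is drift harder to follow, or is there still only a separate learning cost?*

Statistically, there is only a separate cost. Under an anchor condition that identifies the positive proportion, the directions of drift can be learned from the stream at an additive cost of order $\sqrt{KDT}$. Up to logarithms, the temporal term is then $\min\{K,D\}^{1/3}T^{2/3}V_T^{1/3}$. This cannot be improved even when all class distributions are known.

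For learners that access the model class through ERM, the separation fails as soon as two classes are hidden. Any learner making polynomially many calls has a temporal term of order $D^{1/3}T^{2/3}V_T^{1/3}$, up to logarithms. It then gains essentially nothing over retraining on a recent window. For example, let $K=2$, $D=V_T=\sqrt T$ and $n_+=T$. Regret $\widetilde O(T^{5/6})$ is attainable, but polynomially many calls force regret $\Omega(T/\sqrt{\log T})$. With $T$ labeled examples from each class, polynomially many calls again give $\widetilde O(T^{5/6})$.

We make the following contributions.

- We track a drifting mixture of unknown distributions uniformly over a VC class, without knowing $K$ or $V_T$ (Proposition 1 and Theorem 1). Under the anchor condition, this bounds the classification regret using only positive source examples (Theorem 2).
- We prove statistical lower bounds for every term, and a lower bound for every ERM budget (Theorems 3 and 4). For fixed anchor mass, they match the upper bound up to logarithms (Corollary 1).
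- We show that either labels for the hidden classes or a pairwise oracle removes $D$ from the temporal term with polynomially many calls (Proposition 2 and Theorem 2).

Appendix A discusses related work and credits the tools we use.

## 2 Problem Formulation and Performance Metric

**Class-prior shift with hidden negative classes.** Let $N_0=P_+$ be the positive distribution on $\mathcal X$, and let $N_1,\dots,N_K$ be the distributions of the negative classes. All are unknown. At round $t\in[T]$, where $T\ge2$, an independent observation is drawn from
$$X_t\sim P_t:=\sum_{k=0}^Kq_{t,k}N_k .$$
The probability vectors $q_t$ are deterministic and unknown. Write $\pi_t:=q_{t,0}$ and $V_T:=\sum_{t=2}^T\|q_t-q_{t-1}\|_1$. The unobserved label $Y_t$ equals one when $X_t$ comes from $N_0$.

The source data consist of $n_+$ independent examples from $P_+$. The learner may also have unlabeled data from a source mixture with known positive proportion $\pi_0$. Our main algorithm does not need these data, and our lower bounds allow an unlimited amount.

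**Hypothesis class.** Let $\mathcal H$ be a countable class of measurable maps $\mathcal X\to\{0,1\}$, with VC dimension at most $D\ge1$. For a signed measure $\nu$, write $\nu(h):=\int h\,d\nu$ and $\|\nu\|_{\mathcal H}:=\sup_{h\in\mathcal H}|\nu(h)|$.

Some condition is needed to identify $\pi_t$, since a hidden class could equal $P_+$. We use the anchor condition from mixture proportion estimation (Blanchard et al., 2010; Scott, 2015).

**Assumption 1.** For a known $d\in(0,1/2]$, some $h^\circ\in\mathcal H$ satisfies $P_+(h^\circ)\ge d$ and $N_k(h^\circ)=0$ for all $k\ge1$. The learner does not know $h^\circ$.

**Oracle access.** The learner knows $\mathcal X$, $T$ and $D$, and accesses $\mathcal H$ only through an oracle. An *ERM call* submits a finitely supported signed measure $\nu$ and receives a maximizer of $\nu(h)$ over $\mathcal H$. This covers every objective that is a sum of per-example losses, with arbitrary weights, pseudo-labels and synthetic examples. The oracle's tie-breaking rule is part of the instance. Returned hypotheses may be evaluated anywhere, and all other computation is free.

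A *pairwise call* instead maximizes an objective of the form $\sum_{i,j}c_{ij}h(x_i)h(x_j)$.

**Dynamic classification regret.** Before seeing $X_t$, the learner chooses a classifier $\widehat h_t$, which need not belong to $\mathcal H$. The risk of a classifier $g$ is
$$R_t(g):=\Pr(g(X_t)\ne Y_t)=\pi_t+P_t(g)-2\pi_tP_+(g).\tag{1}$$
We study
$$\mathrm{Reg}_T:=\sum_{t=1}^T\Big(R_t(\widehat h_t)-\inf_{h\in\mathcal H}R_t(h)\Big).$$

**The rates.** For an integer $s\ge1$, define the effective dimension and the *discovery term* by
$$D_s:=\min\{D,KD/s\},\qquad L_T(V):=\sqrt{DT}+\min\big\{\sqrt{KDT},\ D^{1/3}T^{2/3}V^{1/3}\big\}.$$
Note that $L_T(V)\le2\sqrt{KDT}$ for every $V$. Below, $c,C,C_0,C_1$ are positive universal constants, and $c,C$ may change between occurrences.

## 3 Estimating Block Distributions with Learned Statistics

Consider $J$ consecutive blocks of rounds. Let $E_j$ be the empirical distribution of block $j$, and let $\bar P_j$ be the average of $P_t$ over that block.

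Estimating each block separately pays for the dimension $D$ in every block. We instead keep a short list $S\subset\mathcal H$ of statistics, and estimate the mean of every other hypothesis by ridge regression on them. A hypothesis joins $S$ when the list explains its block averages poorly.

Fix a $1/2$-net $\mathcal U_j$ of the unit sphere of $\mathbb R^j$ with $|\mathcal U_j|\le5^j$. Then $\max_{u\in\mathcal U_j}\langle u,v\rangle\ge\|v\|_2/2$ for every $v$.

**Algorithm 1** (noise level $\gamma>0$). Start with $S=\emptyset$. At each stage $j=1,\dots,J$:

1. Receive $E_j$, and write $y(h):=(E_1(h),\dots,E_j(h))^\top$.
2. Set $\Sigma:=\gamma^2I+\sum_{h\in S}y(h)y(h)^\top$. For each $u\in\mathcal U_j$, use one ERM call to maximize $\langle\Sigma^{-1/2}u,y(h)\rangle$. If some returned $h$ has $\|\Sigma^{-1/2}y(h)\|_2\ge3$, add one such $h$ to $S$ and repeat this step.
3. Set $A:=I-\gamma^2\Sigma^{-1}$ and output the signed measure $\widetilde P_j:=\sum_{i\le j}A_{ji}E_i$.

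The net in Step 2 serves only to maximize $y(h)^\top\Sigma^{-1}y(h)$ approximately. One pairwise call can replace it.

**Proposition 1.** *Suppose $J\le T$ and $J\le\gamma^2T$. Then Step 2 is executed at most $CJ\log T$ times, and $\|\widetilde P_j\|_{\mathcal H}\le\sqrt J$. If moreover*
$$\sup_{h\in\mathcal H}\sum_{j=1}^J\big(E_j(h)-\bar P_j(h)\big)^2\le\gamma^2,\tag{2}$$
*then*
$$\sum_{j=1}^J\sup_{h\in\mathcal H}\big(\widetilde P_j(h)-\bar P_j(h)\big)^2\le CK\gamma^2\log(KT).\tag{3}$$

The statement is deterministic. Using only the blocks seen so far, the algorithm moves the supremum inside the sum at a cost of about $K$. For the empirical distributions, this exchange can cost a factor $J$. The proof is in Appendix B.

## 4 Online Tracking with Hidden Negative Classes

Fix an integer $s\in[1,D]$ and a block length $w$. Group the complete blocks into epochs of $s$ blocks, the last epoch possibly shorter. In each epoch, run Algorithm 1 afresh with
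$$\gamma:=C_0\sqrt{D\log T/w}.$$
Use each output as the forecast of $P_t$ throughout the next block.

Condition (2) holds with high probability, because the dimension $D$ is paid once per epoch. The typical error per block is then about $\sqrt{KD/(sw)}$, while drift contributes about $wV_T$ in total. Longer epochs reduce the error, but the search in Step 2 costs up to $5^s$ calls.

We run this forecaster for every power of two $w\le T$. We also run the plain forecasters, which output the previous block's empirical distribution. An online selection rule (Lemma 3) combines them into one forecast $\widehat P_t$.

**Theorem 1.** *Let $1\le s\le D$. The forecasts $\widehat P_t$ are finitely supported signed measures computed from $X_1,\dots,X_{t-1}$, without knowledge of $K$ or $V_T$. With probability at least $1-1/T$,*
$$\sum_{t=1}^T\|\widehat P_t-P_t\|_{\mathcal H}\le C\log^2(KT)\Big\{D_s^{1/3}T^{2/3}V_T^{1/3}+L_T(V_T)\Big\}.$$
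*They require at most $C5^sT\log^2T$ ERM calls, or alternatively $CT\log^2T$ pairwise calls.*

This theorem uses neither source data nor Assumption 1. Its proof is in Appendix C.

## 5 Dynamic Classification Regret

### 5.1 From tracking to classification

Let $\widehat P_+$ be the empirical distribution of the positives. At round $t$, choose
$$\widehat\pi_t\in\operatorname*{arg\,min}_{\lambda\in\{0,1/T,\dots,1\}}\Big\{\max\Big(0,\ \max_{h\in\mathcal H}(\lambda\widehat P_+-\widehat P_t)(h)\Big)-\frac{d\lambda}2\Big\},\qquad 
\widehat h_t\in\operatorname*{arg\,max}_{h\in\mathcal H}\,(2\widehat\pi_t\widehat P_+-\widehat P_t)(h).\tag{4}$$
This takes $T+2$ ERM calls per round.

**Theorem 2.** *Under Assumption 1, for $1\le s\le D$, the resulting learner makes at most $C_15^sT^2$ ERM calls and satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{C\log^2(KT)}d\Big\{D_s^{1/3}T^{2/3}V_T^{1/3}+L_T(V_T)+T\sqrt{D/n_+}\Big\}.$$
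*The bound for $s=D$, in which $D_s=\min\{K,D\}$, is also attained with $CT^2$ pairwise calls.*

For comparison, exponential search is unnecessary when each class can be estimated from source data.

**Proposition 2.** *Suppose Assumption 1 holds, and the learner is given finitely supported signed measures $\widehat N_0,\dots,\widehat N_K$, fixed before the stream, with $\|\widehat N_k-N_k\|_{\mathcal H}\le\alpha\le1$. Then $\mathrm{poly}(K,T)$ ERM calls suffice for*
$$\mathbb E\,\mathrm{Reg}_T\le\frac{C\log^2(KT)}d\Big\{K^{2/3}T^{2/3}V_T^{1/3}+K\sqrt T+KT\alpha\Big\}.$$

With $n$ labeled examples per class, $\alpha=\widetilde O(\sqrt{D/n})$. The proposition also covers PU data when $K=1$, because $N_1$ can then be reconstructed from the source mixture and $\pi_0$. Both proofs are in Appendix D.

### 5.2 Lower bounds for estimation and for ERM calls

Call an instance *admissible* if it has at most $K$ negative classes, VC dimension at most $D$, variation $V_T\le V$, and satisfies Assumption 1 with $d=1/2$.

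Call a learner *informed* if it is given $P_+$, the source mixture and $\pi_0,\dots,\pi_T$, and also sees $Y_t$ after round $t$. Such a learner has full binary supervision. It lacks only the identities of the hidden classes.

**Theorem 3.** *Let $K\ge2$ and $V\ge0$. For every learner, with any number of calls, each of the following holds on some admissible instance:*

1. $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ \min(K,D)^{1/3}T^{2/3}V^{1/3}\}$, *even if the learner is informed and knows $N_1,\dots,N_K$.*
2. $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,\ L_T(V)\}$, *even if the learner is informed.*
3. $\mathbb E\,\mathrm{Reg}_T\ge cT\min\{1,\sqrt{D/n_+}\}$, *even if the learner knows all positive proportions and all unlabeled distributions.*

The next theorem shows that the dependence on the budget is also necessary. It requires no complexity assumption.

**Theorem 4.** *Let $K\ge2$, $V\ge0$, and let $s\ge1$ be an integer. For every informed learner that makes at most $2^s$ ERM calls, some admissible instance has*
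$$\mathbb E\,\mathrm{Reg}_T\ge c\min\Big\{\frac T{\sqrt{\log T}},\ D_s^{1/3}T^{2/3}V^{1/3}\Big\}.$$

*Proof sketch.* We place the hypotheses that distinguish the hidden classes among exponentially many random decoys. The hidden proportions fluctuate with independent signs from block to block. A per-example objective must guess these signs to accumulate evidence across blocks, and $2^s$ guesses align with only about $s$ of them. We show that, for every weighting the learner tries, some decoy scores at least as well as every useful hypothesis. The oracle therefore never returns a useful one. Appendix E contains the full proofs of both theorems.

**Corollary 1.** *Let $K\ge2$ and $1\le s\le D$. Over admissible instances, the minimax expected regret with a budget of $C_15^sT^2$ ERM calls equals*
$$\min\Big\{T,\ D_s^{1/3}T^{2/3}V^{1/3}+L_T(V)+T\sqrt{D/n_+}\Big\}$$
*up to factors polylogarithmic in $KT$. With unlimited calls, the same holds with $s=D$.*

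*Proof.* The upper bound follows from Theorem 2 and $\mathrm{Reg}_T\le T$. The budget is at most $2^{s'}$ for an integer $s'\le Cs\log T$, and $D_{s'}\ge D_s/(C\log T)$. Now take the largest of the bounds in Theorem 3 and in Theorem 4 applied with $s'$. For unlimited calls, Theorem 3 alone suffices. ∎

## 6 Conclusion and Limitation

With one unlabeled class, incomplete supervision adds only a source-estimation cost. With two or more, and under the anchor condition, the cost remains additive in the statistical sense. Attaining that rate through black-box ERM, however, can require exponentially many calls. Labels for the hidden classes therefore have a computational value that binary labels do not supply. Objectives that compare pairs of observations can replace them.

**Limitations.** The classification bounds require Assumption 1, and we have not optimized their dependence on $d$. They are worst-case bounds for a given variation, so they do not recover the path-dependent source weights of Anonymous (2027). Theorem 4 concerns black-box access to a worst-case class. A particular class may have exploitable structure, and a pairwise call may be much harder to implement than an ERM call. The paths are fixed in advance, and the algorithm stores examples. We report no experiments.

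## A Additional related work

The closest work is Anonymous (2027). It treats $K=1$, uses a given tracking statistic and a known source prior, and competes with thresholds of a fixed score. It leaves lower bounds for classification regret open. Bai et al. (2022), Baby et al. (2023) and Reeve (2024) use labeled source data from every class. Mazzetto & Upfal (2023) adapt to unknown, unrestricted drift, with rates that depend on the VC dimension. Roberts et al. (2022) identify latent classes from a collection of label-shifted domains. To our knowledge, neither the rate in Theorem 1 nor its dependence on the oracle budget was known.

Several of our tools have earlier sources.

- Offline, the exchange between (2) and (3) reflects the fact that the identity of an $r$-dimensional normed space has 2-summing norm $\sqrt r$ (Garling & Gordon, 1971).
- Selection by leverage scores with a determinant potential is used by Cohen et al. (2016) and Woodruff & Yasuda (2022). Here the matrix is noisy, and both its rows and its selected columns grow.
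- Lemma 1(c) is a standard stability property of recursive least squares (cf. Hassibi & Kailath, 2001).
- Lemma 3 is an online form of minimum-distance selection with Scheffé tests (Devroye & Lugosi, 2001).
- Searching for features that are coherent over time is the idea of slow feature analysis (Wiskott & Sejnowski, 2002).
- Hazan & Koren (2016) prove exponential oracle lower bounds for adversarial online learning. Our instances have independent observations and need only three fixed class distributions.
- The clipping in Lemma 4 follows the $\ell_1/\ell_2$ decomposition of Montgomery-Smith (1990).

## B Proofs for block estimation

### B.1 Four facts about ridge regression

**Lemma 1.** *Let $B_j$ consist of the first $j$ rows of a matrix $B$, and let $\lambda>0$. Define $G^{(j)}:=B_j(B_j^\top B_j+\lambda I)^{-1}B_j^\top$ and $\Psi(B):=\log\det(I+B^\top B/\lambda)$. Then:*

*(a) $\|G^{(j)}e_j\|_2^2\le G^{(j)}_{jj}\le\Psi(B_j)-\Psi(B_{j-1})$.*

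*(b) Appending a column $y$ to $B$ increases $\Psi$ by $\log(1+y^\top(\lambda I+BB^\top)^{-1}y)$.*

*(c) For every $x$, $\sum_j\big(e_j^\top(I-G^{(j)})x_{1:j}\big)^2\le\|x\|_2^2$.*

*(d) $\|(I-G^{(j)})B_j\|_{\mathrm{op}}\le\sqrt\lambda$.*

*Proof.* We have $0\preceq G^{(j)}\preceq I$. The matrix determinant lemma gives (b), and also $\Psi(B_j)-\Psi(B_{j-1})=-\log(1-G^{(j)}_{jj})$. This proves (a).

For (c), let $\ell_j:=\min_z\{\lambda\|z\|_2^2+\|x_{1:j}-B_jz\|_2^2\}$ and $\ell_0:=0$. The last residual of the minimizer is $e_j^\top(I-G^{(j)})x_{1:j}$. Removing its square from the objective leaves at least $\ell_{j-1}$. Sum over $j$ and use $\ell_j\le\|x\|_2^2$.

For (d), a singular value $\sigma$ of $B_j$ becomes $\lambda\sigma/(\sigma^2+\lambda)\le\sqrt\lambda$. ∎

### B.2 Proof of Proposition 1

Let $r:=K+1$ and $\Lambda:=\log(1+2rT)$. At stage $j$, write
$$y(h)=p(h)+\xi(h),\qquad p(h):=(\bar P_i(h))_{i\le j}=Q_j\,n(h).$$
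Here the rows of $Q_j\in\mathbb R^{j\times r}$ are the block averages of $q_t$, and $n(h):=(N_k(h))_{k=0}^K\in[0,1]^r$. Let $Y_S$, $\Xi_S$ and $N_S$ be the matrices with columns $y(h)$, $\xi(h)$ and $n(h)$ for $h\in S$. The matrix $A^{(j)}$ of Step 3 is the matrix $G^{(j)}$ of Lemma 1 for $B=Y_S$ and $\lambda=\gamma^2$.

**The list stays short.** Let $m:=|S|$ and $\Psi:=\log\det(I+Y_SY_S^\top/\gamma^2)$. By Lemma 1, a new row never decreases $\Psi$, and each addition to $S$ increases it by at least $\log10>2$. Thus $2m\le\Psi$ at all times.

Also, $\|Y_S\|_F^2/\gamma^2\le mJ/\gamma^2\le mT$. We will use the elementary inequality
$$a\log(1+mT)\le m/2+a\log(1+2aT)\qquad(a>0),\tag{5}$$
which follows from $1+mT\le(1+m/(2a))(1+2aT)$.

Since $\Psi\le J\log(1+mT)$, inequality (5) gives $m\le J\log(1+2T^2)$. This proves termination and the bound on executions of Step 2. Moreover, $|\widetilde P_j(h)|\le\|y(h)\|_2\le\sqrt J$.

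Now assume (2). Split $\mathbb R^j$ into the column space of $Q_j$ and its orthogonal complement. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. On the complement, $Y_S$ and $\Xi_S$ have the same projection. Therefore
$$2m\le\Psi\le r\log(1+mT)+\|\Xi_S\|_F^2/\gamma^2\le r\Lambda+3m/2.$$
From now on, $m$ and $\Psi$ denote their final values. We have $m\le2r\Lambda$ and $\Psi\le4r\Lambda$.

At a stage with no addition, $A^{(j)}_{jj}$ is at most the increase of $\Psi$, by Lemma 1(a). At any other stage, $A^{(j)}_{jj}\le1$ and $\Psi$ increases by at least two. Hence
$$\sum_jA^{(j)}_{jj}\le4r\Lambda.\tag{6}$$

**The error at one stage.** Fix $j$ and $h$, and omit them from the notation where possible. When Step 2 stops, the net property gives $\|\Sigma^{-1/2}y\|_2\le6$. By (2), $\|\Sigma^{-1/2}p\|_2\le7$. Define $a:=Y_S^\top\Sigma^{-1}p$ and $\rho:=\gamma^2\Sigma^{-1}p$. Then
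$$p=Y_Sa+\rho,\qquad\|a\|_2^2+\|\rho\|_2^2/\gamma^2=p^\top\Sigma^{-1}p\le49,\qquad Ay-p=A\xi-\rho.$$

To control the last coordinate of $\rho$, observe that
$$\rho+\Xi_Sa=Q_jz,\qquad z:=n(h)-N_Sa,\qquad\|z\|_2\le\sqrt r\,(1+7\sqrt m).$$
Let $G^{(j)}$ be the matrix of Lemma 1 for $B=Q_J$ and $\lambda:=\gamma^2/\{Jr(1+7\sqrt m)^2\}$. It is used only in the analysis. Applying $I-G^{(j)}$ to the last identity gives
$$\rho=G^{(j)}\rho-(I-G^{(j)})\Xi_Sa+(I-G^{(j)})Q_jz.$$
By Lemma 1(a) and (d),
$$|\widetilde P_j(h)-\bar P_j(h)|\le\gamma\sqrt{A^{(j)}_{jj}}+7\gamma\sqrt{G^{(j)}_{jj}}+7\big\|e_j^\top(I-G^{(j)})\Xi_S\big\|_2+\frac\gamma{\sqrt J}.\tag{7}$$
The right side does not depend on $h$.

**Summing over stages.** We sum the squares of the four terms in (7). The first is controlled by (6). For the second, Lemma 1(a) gives
$$\sum_jG^{(j)}_{jj}\le r\log(1+J/\lambda)\le Cr\Lambda.$$
The third can only increase if $S$ is replaced by the final list. Applying Lemma 1(c) and (2) to each of its $m$ columns bounds the sum by $49m\gamma^2$. The fourth contributes $\gamma^2$. The total is at most $Cr\Lambda\gamma^2$, which proves (3). ∎

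## C Proofs for online tracking

### C.1 Concentration

**Lemma 2.** *For a sufficiently large $C_0$, the following hold together with probability at least $1-1/(2T)$. Condition (2) holds in every epoch, for every power of two $w\le T$. For every interval $I$ of rounds, the empirical distribution on $I$ is within $C\sqrt{D\log T/|I|}$ of its expectation in $\|\cdot\|_{\mathcal H}$.*

*Proof.* Fix weights $a\in\mathbb R^T$ and let $Z:=\|\sum_ta_t(\delta_{X_t}-P_t)\|_{\mathcal H}$. Symmetrization, Sauer's lemma and the sub-Gaussian maximal inequality give $\mathbb EZ\le C\|a\|_2\sqrt{D\log T}$. Changing $X_t$ changes $Z$ by at most $|a_t|$. By McDiarmid's inequality, after enlarging $C$, we have $Z\le C\|a\|_2\sqrt{D\log T}$ except with probability $5^{-D}T^{-5}$.

Apply this to the uniform weights on each interval. Apply it also, for each epoch of $J\le D$ blocks and each $u\in\mathcal U_J$, to the weights equal to $u_j/w$ on block $j$. These have norm $w^{-1/2}$. There are at most $T^2+2T5^D$ weight vectors in all. A union bound and the net property complete the proof. ∎

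### C.2 Selecting a forecaster online

**Lemma 3.** *Let $F_t^1,\dots,F_t^n$ be finitely supported signed measures determined before round $t$, with $2\le n\le2+2\log_2T$ and $\|F_t^i\|_{\mathcal H}\le b$. Using at most $n^2$ ERM calls per round, one can choose $i_t$ before round $t$ so that, with probability at least $1-1/(2T)$,*
$$\sum_t\|F_t^{i_t}-P_t\|_{\mathcal H}\le Cn\Big(\min_i\sum_t\|F_t^i-P_t\|_{\mathcal H}+\sqrt{T\log T}+b\Big).$$

*Proof.* For $i<i'$, two calls find $\psi_t^{ii'}\in\mathcal H\cup(-\mathcal H)$ with $(F_t^i-F_t^{i'})(\psi_t^{ii'})=\|F_t^i-F_t^{i'}\|_{\mathcal H}$. Put $\psi_t^{i'i}:=-\psi_t^{ii'}$. Let $i_t$ minimize
$$M_t^i:=\max_{i'\ne i}\sum_{\tau<t}\big\{F_\tau^i(\psi_\tau^{ii'})-\psi_\tau^{ii'}(X_\tau)\big\}.$$
Write $\mathcal E_i:=\sum_t\|F_t^i-P_t\|_{\mathcal H}$. By Azuma's inequality and a union bound, with the stated probability $M_t^i\le\mathcal E_i+C\sqrt{T\log T}$ for all $i$ and $t$.

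Let $*$ minimize $\mathcal E_i$. Suppose $i\ne*$ is chosen for the last time at round $t$. The observations cancel when the sums for $(i,*)$ and $(*,i)$ are added, so
$$\sum_{\tau\le t}\|F_\tau^i-F_\tau^*\|_{\mathcal H}\le M_t^i+M_t^*+2b\le2M_t^*+2b.$$
Sum over $i$ and apply the triangle inequality. ∎

### C.3 Proof of Theorem 1

During its first block, each forecaster outputs the empirical distribution of the past observations, or zero at $t=1$. Take $C_0$ large enough that $\gamma^2\ge1/w$. Then $J\le T/w\le\gamma^2T$, so Proposition 1 applies. Work on the event of Lemma 2.

The first block costs at most $C\sqrt{DT\log T}+wV_T$. For $t$ in block $j+1$, the distance $\|P_t-\bar P_j\|_{\mathcal H}$ is at most the variation of $q$ over blocks $j$ and $j+1$. These distances sum to at most $2wV_T$. The plain forecaster therefore has total error at most
$$C\sqrt{\log T}\,\big(T\sqrt{D/w}+\sqrt{DT}\big)+3wV_T.\tag{8}$$

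There are at most $T/w$ complete blocks and $T/(ws)+1$ epochs. By (3) and Cauchy–Schwarz,
$$w\sum_j\|\widetilde P_j-\bar P_j\|_{\mathcal H}\le w\sqrt{\frac Tw\Big(\frac T{ws}+1\Big)CK\gamma^2\log(KT)}.$$
The forecaster based on Algorithm 1 thus has total error at most
$$C\log(KT)\big(T\sqrt{KD/(sw)}+\sqrt{KDT}\big)+3wV_T.\tag{9}$$

For $\Delta\ge1$, some power of two $w\le T$ is within a factor two of $\min\{T,\Delta^{1/3}(T/V_T)^{2/3}\}$, because $V_T\le2T$. It satisfies
$$T\sqrt{\Delta/w}+wV_T\le C\big(\Delta^{1/3}T^{2/3}V_T^{1/3}+\sqrt{\Delta T}\big).\tag{10}$$
Use $\Delta=D$ in (8) and $\Delta=KD/s$ in (9). Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers, the best forecaster has error at most
$$C\log(KT)\big\{D_s^{1/3}T^{2/3}V_T^{1/3}+L_T(V_T)\big\}.$$
Lemma 3 with $b=\sqrt D$ gives the claimed bound.

For each $w$, Step 2 is executed at most $CT\log T$ times. Each execution uses at most $5^s$ ERM calls or one pairwise call. Selection adds $CT\log^2T$ ERM calls. Finally, an ERM call is a special pairwise call, since $h^2=h$. ∎

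## D Proofs for dynamic classification regret

### D.1 Proof of Theorem 2

Let $\varepsilon_t:=\|\widehat P_t-P_t\|_{\mathcal H}+\|\widehat P_+-P_+\|_{\mathcal H}$. The first objective in (4) is uniformly within $\varepsilon_t$ of
$$f(\lambda):=\max\Big(0,\sup_h(\lambda P_+-P_t)(h)\Big)-d\lambda/2.$$
The maximum is zero for $\lambda\le\pi_t$. For $\lambda\ge\pi_t$, the choice $h=h^\circ$ shows that it is at least $d(\lambda-\pi_t)$. Hence $f(\lambda)-f(\pi_t)\ge d|\lambda-\pi_t|/2$, with equality for $\lambda\le\pi_t$.

Comparing $\widehat\pi_t$ with the largest grid point not exceeding $\pi_t$ gives $|\widehat\pi_t-\pi_t|\le1/T+4\varepsilon_t/d$. By (1) and the choice of $\widehat h_t$,
$$R_t(\widehat h_t)-\inf_hR_t(h)\le4\varepsilon_t+4|\widehat\pi_t-\pi_t|\le20\varepsilon_t/d+4/T.\tag{11}$$

Now sum over $t$. Apply Theorem 1 and the standard VC bound $\mathbb E\|\widehat P_+-P_+\|_{\mathcal H}\le C\sqrt{D/n_+}$ (Devroye & Lugosi, 2001). The failure event of Theorem 1 contributes at most one to the expected regret. The call counts follow by adding $T(T+2)$ to those of Theorem 1. ∎

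### D.2 Proof of Proposition 2

Let $r:=K+1$ and $v(h):=(\widehat N_k(h))_{k=0}^K$. These vectors form a finite set, and one ERM call maximizes any linear function over it.

We use the following result of Awerbuch & Kleinberg (2008). Given linear optimization over a compact set spanning $\mathbb R^{r'}$, polynomially many calls in $r'$ find $r'$ members such that every member is a linear combination of them with coefficients in $[-2,2]$.

The span of our set can be found with $2r$ calls. Repeatedly maximize and minimize a direction orthogonal to all members and annihilating directions found so far. Each step yields a new independent member or a new annihilating direction. Applying the cited result in the span gives hypotheses $h_1,\dots,h_{r'}$ with $r'\le r$.

Fix $w$ and $t\ge2$. Over the last $\ell:=\min\{w,t-1\}$ rounds, let $x_i$ be the average of $h_i(X_\tau)$, and let $\bar q$ be the average of $q_\tau$. By Hoeffding's inequality, with probability at least $1-1/(2T)$, all windows and all $i$ satisfy
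$$|x_i-\langle\bar q,v(h_i)\rangle|\le\beta_\ell:=\alpha+C\sqrt{\log(KT)/\ell}.$$
Choose a probability vector $\widehat q$ minimizing $\sum_i|x_i-\langle\widehat q,v(h_i)\rangle|$, and forecast $F_t:=\sum_k\widehat q_k\widehat N_k$. Set $F_1:=\widehat N_0$.

Then $\sum_i|\langle\widehat q-\bar q,v(h_i)\rangle|\le2r\beta_\ell$, and so
$$\|F_t-P_t\|_{\mathcal H}\le4r\beta_\ell+\alpha+\|\bar q-q_t\|_1.$$
The total error is at most $CKT\{\alpha+\sqrt{\log(KT)/w}\}+wV_T$. Apply (10) with $\Delta=K^2$, then Lemma 3 with $b=2$, and finally (11) with $\widehat P_+=\widehat N_0$. ∎

## E Proofs of the lower bounds

### E.1 A common construction

For a finite set $\mathcal Z$, let $\mathcal X:=\{o\}\cup(\mathcal Z\times\{\pm1\})$, and let $U$ be uniform on $\mathcal Z\times\{\pm1\}$. For $\zeta\in\{\pm1\}^{\mathcal Z}$ and $0<\epsilon\le1/2$, define
$$U_\zeta(z,b):=\frac{1+\epsilon b\,\zeta(z)}{2|\mathcal Z|},\qquad h_\zeta(z,b):=\mathbf 1\{b=-\zeta(z)\},\qquad h_\zeta(o):=1.$$

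Take $P_+=(\delta_o+U)/2$ and $\pi_t=2/3$ for all $t\ge0$. The source negative distribution is $U$. Every class below contains $h^\circ:=\mathbf 1\{x=o\}$, so Assumption 1 holds with $d=1/2$.

For a classifier $g$, put $\widetilde g(z):=g(z,-1)-g(z,1)\in[-1,1]$. If the negative distribution at round $t$ is $U_\zeta$, direct calculation gives
$$R_t(g)-R_t(h_\zeta)\ge\frac\epsilon6\big(1-\mathrm{cor}(g,\zeta)\big),\qquad\mathrm{cor}(g,\zeta):=\frac1{|\mathcal Z|}\sum_z\widetilde g(z)\zeta(z).\tag{12}$$

We draw instances at random and show that the expected correlation is at most $1/2$ in every round. Some deterministic instance then has expected regret at least $T\epsilon/12$. Bounds that vanish when $V=0$ need no proof in that case.

### E.2 Proof of Theorem 3

Let $|\mathcal Z|=n\le D$, and let $\mathcal H$ consist of $h^\circ$ and all $h_\zeta$. It has $2^n+1$ members, so its VC dimension is at most $n$.

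Divide time into $J:=\lceil T/w\rceil$ blocks of length at most $w:=\lfloor n/(2\epsilon^2)\rfloor\ge n/(4\epsilon^2)$. In block $j$, the negative distribution is $U_{\zeta_j}$, where the $\zeta_j$ are independent and uniform.

The Kullback–Leibler divergence between signs with means $\epsilon$ and $-\epsilon$ is at most $3\epsilon^2$. A round is negative and has location $z$ with probability $1/(3n)$. Flipping $\zeta_j(z)$ therefore changes the law of the labeled stream by divergence at most $w\epsilon^2/n\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Thus $\mathbb E[\widetilde g(z)\zeta_j(z)]\le1/2$ for any classifier $g$ computed from that stream, as required.

These negative distributions can be realized in two ways.

- Use the $2n$ point masses as classes. These do not depend on the $\zeta_j$ and may be revealed.
- Use $2J$ classes $N_{j,\pm}$, uniform on $\{(z,\pm\zeta_j(z)):z\in\mathcal Z\}$. In block $j$, spread a fraction $1-\epsilon$ of the negative weight evenly, and put the rest on $N_{j,+}$.

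In both cases the source weights are even. Each block boundary contributes at most $\epsilon$ to the variation, so $V_T\le\epsilon(J-1)\le4T\epsilon^3/n$. Let $k:=\lfloor K/2\rfloor$.

For part 1, use the first realization with $n=\min\{k,D\}$ and $\epsilon=\min\{1/2,(nV/(4T))^{1/3}\}$.

For part 2, use the second realization with $n=D$ and
$$\epsilon=\min\Big\{\frac12,\ \Big(\frac{DV}{4T}\Big)^{1/3},\ \sqrt{\frac{kD}{4T}}\Big\},$$
which ensures $J\le k$. We may also take $\epsilon=\min\{1/2,\sqrt{D/(4T)}\}$, for which $J=1$ and $V_T=0$. The larger of the two resulting bounds proves part 2.

For part 3, take $n=D$ and one uniform $\zeta$. Let the only negative class be $U_\zeta$, in both the source and the stream, and let $P_+=(\delta_o+U_{-\zeta})/2$. Every unlabeled distribution is then $(\delta_o+2U)/3$. Inequality (12) holds with $\epsilon/3$ in place of $\epsilon/6$. Flipping one coordinate changes the law of the positive sample by divergence at most $3n_+\epsilon^2/(2D)$. The choice $\epsilon=\frac12\min\{1,\sqrt{D/n_+}\}$ makes this at most $1/2$, and the same argument applies. ∎

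### E.3 Comparing a sub-Gaussian vector with a decoy

An ERM call may use very uneven weights. The next lemma handles all weightings.

**Lemma 4.** *For every $a\in\mathbb R^{\mathcal Z}$ and $p\ge1$, there is a threshold $\theta(a)$ with the following properties.*

*(a) A uniform $\zeta\in\{\pm1\}^{\mathcal Z}$ satisfies $\Pr(\langle a,\zeta\rangle\ge\theta(a))\ge e^{-p}/9$.*

*(b) If a random $\zeta\in\{\pm1\}^{\mathcal Z}$ satisfies $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{v\|x\|_2^2}$ for all $x$, then $\Pr(\langle a,\zeta\rangle>\theta(a))\le e^{-p/(64v)}$.*

*Proof.* If $a$ has at most $p$ nonzero entries, take $\theta(a)=\|a\|_1$. Otherwise, rescale $a$ so that its clipping $\bar a$ to $[-1,1]^{\mathcal Z}$ has $\|\bar a\|_2^2=p$. In this scale, take
$$\theta(a):=\|a-\bar a\|_1+p/4.$$
The event in (b) implies $\langle\bar a,\zeta\rangle>p/4$. Chernoff's bound proves (b).

For (a), let $\mu$ be the product law on signs with mean $\bar a$. Under $\mu$, we have $\langle a-\bar a,\zeta\rangle=\|a-\bar a\|_1$ almost surely. Also, $\langle\bar a,\zeta\rangle$ has mean $p$ and variance at most $p$. By Cantelli's inequality, the event in (a) has $\mu$-probability at least $9/25>1/3$.

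The density of $\mu$ with respect to the uniform law has second moment $\prod_z(1+\bar a_z^2)\le e^p$. Cauchy–Schwarz now proves (a). ∎

### E.4 Proof of Theorem 4

If $D<3584s$, then $D_s\le3584\min\{K,D\}$, and part 1 of Theorem 3 applies. Otherwise, set
$$\kappa:=\frac D{3584s}\ge1,\qquad k:=\min\{\lfloor K/2\rfloor,s\},$$
$$\epsilon:=\min\Big\{\frac1{\sqrt{\log_2(64T)}},\ \Big(\frac{k\kappa V}{2T}\Big)^{1/3}\Big\},\qquad w:=\Big\lfloor\frac{k\kappa}{\epsilon^2}\Big\rfloor.$$
Since $k\kappa\ge cD_s$, it suffices to prove regret at least $T\epsilon/12$.

**The instance.** Let $\mathcal Z:=[k]\times[32T^2]$, and call the first coordinate the group. Let $M:=2^{D-1}$. Draw independent uniform vectors $\xi,\xi^1,\dots,\xi^M\in\{\pm1\}^{\mathcal Z}$. For $\sigma\in\{\pm1\}^k$, let $\sigma\xi$ denote $\xi$ multiplied by $\sigma_i$ on group $i$. Define
$$\mathcal H_0:=\{h^\circ,h_{\xi^1},\dots,h_{\xi^M}\},\qquad\mathcal H:=\mathcal H_0\cup\{h_{\sigma\xi}:\sigma\in\{\pm1\}^k\}.$$
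Then $|\mathcal H|\le2^D$. The oracle returns the first maximizer in a fixed order that lists $\mathcal H_0$ first, as displayed. We call $\xi^1,\dots,\xi^M$ the decoys.

The $2k\le K$ negative classes $N_{i,\pm}$ are uniform on $\{(z,\pm\xi(z)):z\text{ in group }i\}$. For each block $j$ of $w$ rounds, draw an independent uniform $\sigma_j\in\{\pm1\}^k$, and give $N_{i,\pm}$ weight $(1\pm\epsilon\sigma_{j,i})/(6k)$. The source weights are even.

The negative distribution in block $j$ is $U_{\sigma_j\xi}$, and $V_T\le\epsilon T/w\le V$. Thus the instance is admissible. Everything revealed in advance to an informed learner is the same for all draws.

Consider a second run of the learner, with the same labeled stream and internal randomness, but with the oracle restricted to $\mathcal H_0$. Call it the *decoy run*. We show that it usually coincides with the real run.

On hypotheses of the form $h_\zeta$, the objective of any call equals a constant plus $\langle a,\zeta\rangle$, for some vector $a$. We use the thresholds $\theta(a)$ of Lemma 4 with $p=D/4$.

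**Step 1: given the stream, $\xi$ is sub-Gaussian.** Write each observation other than $o$ as $(z_t,b_t)$. A *cell* is a pair of a block and a group. Let $\mathcal G$ be the event that the locations $z_t$ are distinct, and that each cell contains at most
$$n_*:=2w/k+\log_2(64T)$$
observations.

A repeated location has probability at most $1/32$. For a given round, the number of other rounds in its cell is dominated by $\mathrm{Bin}(w,1/k)$. This variable is at least $x$ with probability at most $2^{-x}e^{w/k}$. Taking $x=n_*-1$ and a union bound over rounds adds at most $1/32$. Hence $\Pr(\mathcal G^c)\le1/16$. Note also that $\epsilon^2n_*\le3\kappa$.

The labels and locations are independent of $\xi$ and the $\sigma_j$. We may write $b_t=\xi(z_t)\eta_t$. Given the labels, the locations and the $\sigma_j$, the signs $\eta_t$ are independent of each other and of $\xi$. The mean of $\eta_t$ is $\epsilon\sigma_{j,i}$ for a negative round in cell $(j,i)$, and zero for a positive round.

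Condition on labels and locations satisfying $\mathcal G$. The signs $\xi(z_t)$ are independent and uniform, so $(b_t)_t$ is independent of all the $\sigma_j$ and $\eta_t$. Conditioning further on $(b_t)_t$ therefore leaves their joint law unchanged. Under this conditioning, $\xi(z_t)=b_t\eta_t$, and the unobserved coordinates of $\xi$ are independent uniform signs.

Fix $x\in\mathbb R^{\mathcal Z}$. Let $B_{j,i}$ be the sum of $x(z_t)b_t$ over the negative rounds in cell $(j,i)$. By Cauchy–Schwarz, $\sum_{j,i}B_{j,i}^2\le n_*\|x\|_2^2$. Apply Hoeffding's lemma first given the $\sigma_j$, and then to the $\sigma_j$. On $\mathcal G$, this gives
$$\mathbb E\big[e^{\langle x,\xi\rangle}\mid\text{labeled stream}\big]\le\exp\Big(\frac{\|x\|_2^2}2+\frac{\epsilon^2}2\sum_{j,i}B_{j,i}^2\Big)\le e^{2\kappa\|x\|_2^2}.\tag{13}$$
The same bound holds for $\sigma\xi$, for each fixed $\sigma$.

**Step 2: no useful hypothesis exceeds a threshold.** The decoys and the learner's randomness are independent of the stream, of $\xi$ and of the $\sigma_j$. Conditioning on them as well preserves (13) and fixes every call of the decoy run.

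Apply Lemma 4(b) to each call $a$ and each $\sigma\in\{\pm1\}^k$. Given $\mathcal G$, the probability that $\langle a,\sigma\xi\rangle>\theta(a)$ for some such pair is at most
$$2^{s+k}e^{-D/(512\kappa)}\le4^se^{-7s}<1/32.$$

**Step 3: some decoy reaches every threshold.** Fix the labeled stream and the learner's randomness. Fix also a candidate sequence of fewer than $2^s$ indices of previous answers. The next call $a$, if defined, depends only on the decoys named in this sequence.

At least $M/2$ other decoys are independent of $a$. By Lemma 4(a), the probability that none of them reaches $\theta(a)$ is at most $\exp(-Me^{-D/4}/18)$.

There are at most $(M+1)^{2^s}\le\exp(D2^s)$ candidate sequences. The probability that some call of the decoy run has no decoy reaching its threshold is therefore at most
$$\exp\big(D2^s-2^De^{-D/4}/36\big)<1/32,$$
where we used $D\ge3584s$.

**Step 4: the regret.** Suppose $\mathcal G$ holds and neither failure in Steps 2 and 3 occurs. At every call of the decoy run, some member of $\mathcal H_0$ then scores at least as well as every $h_{\sigma\xi}$. By the tie-breaking rule and induction over calls, the two runs coincide. Hence
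$$\Pr(\mathcal G\text{ holds and the runs differ})\le1/16.$$

Let $g_t$ be the classifier of the decoy run at a round $t$ in block $j$. It is determined by the labeled stream, the decoys and the learner's randomness. Given these, the unobserved coordinates of $\xi$ are uniform and independent of $\sigma_j$. On $\mathcal G$, the conditional expectation of $\mathrm{cor}(g_t,\sigma_j\xi)$ is therefore at most $T/|\mathcal Z|\le1/32$.

Correlations lie in $[-1,1]$, so the real run satisfies
$$\mathbb E\,\mathrm{cor}(\widehat h_t,\sigma_j\xi)\le\frac1{32}+\frac1{16}+\frac2{16}<\frac12.$$
Since $h_{\sigma_j\xi}\in\mathcal H$, inequality (12) gives expected regret at least $T\epsilon/12$. ∎
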